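# Self Validating Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best time to stop orthogonal matching pursuit (OMP) is the iteration with the smallest estimation error. This error is not observed, and the formulas that estimate it for LASSO and gradient methods do not apply, because greedy selection is discontinuous. We show that for Gaussian matrices with proportional dimensions, a single run of OMP determines the errors of all its iterates up to a vanishing term. The estimator uses only the residuals and correlations that OMP already computes. It needs no sparsity level, noise variance, held out data or refitting. It is consistent uniformly over a linear number of iterations and over all signals with bounded signal to noise ratio, sparse or not. Stopping at its minimizer gives a tuning free OMP that matches, with leading constant one, an oracle that knows the signal when choosing where to stop. We also obtain a closed form estimate of the prediction error that accounts for the greedy search.

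## I. INTRODUCTION

Let $y=X\beta+w$, where $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1/n)$ entries, $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\beta\in\mathbb R^p$ is unknown. Put
$$\delta=p/n,\qquad \nu^2=n\sigma^2,\qquad \mathrm{SNR}=\|\beta\|^2/\nu^2 .$$
OMP produces estimates $\hat\beta_0=0,\hat\beta_1,\hat\beta_2,\dots$ with squared errors $R_k=\|\hat\beta_k-\beta\|^2$. We study two problems, both to be solved from $(X,y)$ alone.

P1). Estimate $R_k$ simultaneously for all $k$.

P2). Select an iteration $\hat k$ for which $R_{\hat k}$ is asymptotically as small as $\min_kR_k$.

A solution of P2) is asymptotically at least as good as every stopping condition, including those that know $\sigma^2$ or the sparsity $k_0$ of $\beta$.

### A. Tuning free greedy recovery

Kallummil and Kalyani [1] asked whether OMP can be run without knowing $k_0$ or $\sigma^2$. Their algorithm, TF-OMP, performs $\lfloor n/2\rfloor$ iterations and then chooses one by inspecting ratios of successive residual norms. This principle was refined in [2], [3]. Mean squared error (MSE) is the first objective posed in [1], but the guarantees in these articles concern exact support recovery. They do not cover signals with many coefficients near the noise level, for which the best stopping time balances bias against variance.

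For such signals, information criteria and residual based rules achieve optimal rates up to constants under sparsity assumptions [4], [5]. A threshold rule for the related $\ell_2$ boosting algorithm is studied in [6]. Held out measurements [7] or added noise [8] can also be used for validation. However, these assess a run of OMP on altered data, and not the iterates obtained from $(X,y)$.

### B. Risk estimation in high dimensional regression

When $p$ is proportional to $n$, consistent error estimates are available for LASSO [9] and for convex penalized estimators [10]. The closest result to ours is due to Bellec and Tan [11]. They solve P1) for a fixed number of iterations of algorithms with Lipschitz updates, by inverting a triangular matrix built from derivatives of the iterates. Leave one out validation is consistent along the path of gradient descent [12].

OMP lies outside these results. It takes order $n$ steps, and each step jumps as a function of the data. Derivatives miss these jumps, and hence miss the degrees of freedom spent on searching [13]. Remark 4 shows that the resulting bias does not vanish.

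### C. Contribution of this article

We solve P1) and P2) when $\delta$ is bounded above and below and the SNR is bounded (Theorem 1). Nothing else is assumed about $\beta$. The procedure, called self validating OMP (SV-OMP), covers the whole path used by TF-OMP. We also estimate the prediction error of each iterate, and match the best convex combination of the iterates (Theorem 2). To our knowledge, no consistent estimate of the error along the OMP path was previously known in this regime.

The main observation is that the errors are governed by an unobserved triangular matrix whose symmetric part can be read from the data. This removes the need for derivatives.

Several ingredients have precedents. Gaussian conditioning is standard in the analysis of message passing [14]. Fletcher and Rangan [15] used Brownian motion to describe the correlations of incorrect columns in a genie aided OMP. Our estimate of $\nu^2$ is, up to lower order terms, that of Dicker [16]. Identity (2) below is an analogue for OMP of the noise variance identity in [9], [10], which we solve for a different unknown. Recovering a divergence from a quadratic equation was proposed for message passing in [17].

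### D. Notations used

$\|\cdot\|$ is the Euclidean or operator norm, $x_+=\max(x,0)$ and $[p]=\{1,\dots,p\}$. $X_j$ is column $j$ of $X$, $e_j$ is a coordinate vector, and $P_V$ is the orthogonal projection onto $V$. For a sequence $f$, $f_{\le k}$ is obtained by setting the entries after index $k$ to zero. We put $K=\lfloor\min(n,p)/2\rfloor$.

### E. Organization of this article

Section II recalls OMP, and Section III describes SV-OMP. Section IV proves the main theorem. Section V gives further consequences, and Section VI concludes.

## II. OMP: PRIOR ART

OMP is described in Table I.

| TABLE I: Orthogonal matching pursuit |
|---|
| **Step 1:** Set $S_0=\emptyset$, $\hat\beta_0=0$ and $r_0=y$. Repeat Steps 2 and 3 for $k=1,\dots,K$. |
| **Step 2:** Let $t_k$ maximize $\lvert X_j^Tr_{k-1}\rvert$ over $j\in[p]$. Set $S_k=S_{k-1}\cup\{t_k\}$. |
| **Step 3:** Let $\hat\beta_k$ be the least squares estimate supported on $S_k$. Set $r_k=y-X\hat\beta_k$. |

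### A. Conditions on the design matrix

Coherence and exact recovery conditions ensure that the first $k_0$ selections are correct when the noise is small [18], [19]. For Gaussian matrices at high SNR, about $2k_0\log p$ measurements suffice [15]. In our setting OMP may make order $n$ incorrect selections, so the analysis cannot rest on such conditions.

### B. Stopping conditions for OMP

The classical choices are to stop after $k_0$ steps, or when the residual reaches a level determined by $\sigma$ [19]. TF-OMP minimizes $\|r_k\|^2/\|r_{k-1}\|^2$ over $k$ [1], and the rule in [2] takes the last $k$ at which this ratio is unusually small. These conditions look for the iteration at which the support has been covered. None of them estimates $R_k$.

## III. SELF VALIDATING ORTHOGONAL MATCHING PURSUIT

We first explain the procedure informally. Define
$$\eta_k=\frac{r_k}{\|r_k\|^2},\qquad \rho_k=(X\beta)^T\eta_k=1-w^T\eta_k,\qquad H=XX^T+(1-\delta)I_n .$$
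Let $\omega$ be the vector in the span of $y$ and the selected columns such that $y^T\omega=\|\beta\|^2+\nu^2$ and $X_j^T\omega=\beta_j$ for all $j\in S_K$. Then $\omega^Tr_k=\|\beta\|^2+\nu^2-\beta^T\hat\beta_k$, so
$$R_k=\|\hat\beta_k\|^2+2\omega^Tr_k-(\|\beta\|^2+\nu^2)-\nu^2. \tag{1}$$
Thus one unknown vector determines the whole error curve, up to a constant.

We will see that $\omega$ solves a triangular system $L\omega=y$. As a bilinear form, $L+L^T$ is close to $H+ww^T/\nu^2$, and a triangular matrix is determined by its symmetric part. The noise enters only through the numbers $\rho_k$, which satisfy
$$\rho_k^2\approx 1-\nu^2\,\eta_k^TH\eta_k. \tag{2}$$
These approximations are not accurate enough to recover all of $L$. We therefore solve the system on a small subspace, spanned by the residuals at a few checkpoints. Table II gives the result.

| TABLE II: Self validating OMP |
|---|
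| **Input:** $y$ and $X$. The resolution is $M=\lceil\log n\rceil$ by default. |
| **Step 1:** Run OMP for $K$ iterations. |
| **Step 2:** Set $\hat\nu^2=2\lVert y\rVert^2-y^THy$ and $\hat\rho_k=(1-\hat\nu^2\eta_k^TH\eta_k)_+^{1/2}$. |
| **Step 3:** Set $m_0=0$. Let $m_l$ be the first $k\le K$ with $\lVert r_k\rVert^2/\lVert r_{m_{l-1}}\rVert^2\le M/(M+1)$. Let $m_b$ be the last such checkpoint. |
| **Step 4:** For $0\le l\le b$, set $\Delta_l=\eta_{m_l}-\eta_{m_{l-1}}$, $u_l=\Delta_l/\lVert\Delta_l\rVert$ and $\hat a_l=(\hat\rho_{m_{l-1}}-\hat\rho_{m_l})/(\hat\nu\lVert\Delta_l\rVert)$. Here $\eta_{m_{-1}}=0$ and $\hat\rho_{m_{-1}}=1$. Put $U=[u_0,\dots,u_b]$. |
| **Step 5:** Let $T$ be lower triangular with $T+T^T=U^THU+\hat a\hat a^T$. Set $\hat\omega=UT^{-1}U^Ty$. |
| **Step 6:** Set $\hat R_k=\lVert\hat\beta_k\rVert^2+2\hat\omega^Tr_k-\lVert y\rVert^2-\hat\nu^2$. |
| **Output:** $\hat k=\arg\min_{0\le k\le K}\hat R_k$ and $\hat\beta_{\hat k}$. |

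If $\hat\nu^2\le0$ or $T$ is singular, the algorithm returns $\hat k=0$. The analysis shows that this has vanishing probability.

*Remark 1.* The number $M$ is a discretization level. Its choice requires no knowledge of $\beta$ or $\sigma$, since every $M\to\infty$ with $M\le n^{1/500}$ gives consistency.

### A. Computational complexity of SV-OMP

OMP already computes the vectors $X^Tr_k$, and $X^TU$ is formed from them. Steps 2–6 therefore take $O((n+p)(K+b^2))$ operations. We will see that $b=O(M)$. The additional cost is thus $O(np)$, the order of a single OMP iteration.

## IV. ANALYSIS OF SV-OMP

Fix $\gamma\ge1$ and assume
$$1/\gamma\le\delta\le\gamma,\qquad \sigma>0,\qquad \mathrm{SNR}\le\gamma. \tag{3}$$
The letters $C$ and $c$ denote positive constants that depend only on $\gamma$. The abbreviation w.h.p. means with probability at least $1-C/n$.

**Theorem 1.** *Assume (3) and $C\le M\le n^{1/500}$. Then w.h.p.*
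$$\max_{0\le k\le K}|\hat R_k-R_k|\le CM^{-1/30}\,n\sigma^2,$$
*and consequently*
$$R_{\hat k}\le\min_{0\le k\le K}R_k+2CM^{-1/30}\,n\sigma^2 .$$
*The last inequality also holds with both sides replaced by their expectations.*

*Proof.* The proof occupies the rest of this section. By scaling, we assume $\|\beta\|^2+\nu^2=1$, so that $\nu\ge c$.

### A. A brief review of standard results

Besides Hoeffding's inequality, Gaussian and chi square tail bounds, and Itô calculus, we use the following facts.

**F1)** An $\ell\times\ell'$ standard Gaussian matrix has norm at most $\sqrt\ell+\sqrt{\ell'}+x$ with probability at least $1-e^{-x^2/2}$ [20]. For $k\le n/2$, an $n\times k$ matrix with independent $\mathcal N(0,1/n)$ entries has smallest singular value below $x$ with probability at most $(Cx)^{n-k+1}$ [21].

**F2)** Let $\kappa\ge2$. For a continuous martingale started at zero, the $L^\kappa$ norms of its maximal absolute value and of the square root of its quadratic variation agree within a factor $C\kappa$. Independent centered variables in a Hilbert space satisfy $\|\sum_j Z_j\|_{L^\kappa}\le C\kappa(\sum_j\|Z_j\|_{L^\kappa}^2)^{1/2}$ [22].

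**F3)** For nonnegative integrable functions on $\mathbb R$, write $F\succeq F^\circ$ if $F(x)F^\circ(x')\ge F(x')F^\circ(x)$ whenever $x\ge x'$. This relation is preserved under products, and under convolution of both functions with the same Gaussian density [23]. If $F^\circ$ is even with positive mass and both first moments exist, the relation implies $\int xF(x)\,dx\ge0$.

### B. An exact description of the OMP path

Put $G=[w/\nu,\,X]$, with columns indexed by $0,\dots,p$, and $\tilde\beta=(\nu,\beta)$. Then $G$ has independent $\mathcal N(0,1/n)$ entries, $\|\tilde\beta\|=1$ and $y=G\tilde\beta$. Let
$$V_k=\mathrm{span}(\tilde\beta,e_{t_1},\dots,e_{t_k}).$$
Apply Gram–Schmidt to $\tilde\beta,e_{t_1},e_{t_2},\dots$ to obtain $d_0,d_1,\dots$, and to $Gd_0,Gd_1,\dots$ to obtain $q_0,q_1,\dots$.

**Lemma 1.** *There are independent variables $\chi_k>0$ and $g_k\sim\mathcal N(0,I_{p+1})$, $0\le k\le K$, where $n\chi_k^2$ is chi square with $n-k$ degrees of freedom, such that*
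$$G^Tq_k=\chi_kd_k+\xi_k,\qquad \xi_k=n^{-1/2}(I-P_{V_k})g_k. \tag{4}$$
*Moreover, $d_k$ is a function of $(\chi_i,g_i)_{i<k}$.*

*Proof.* Suppose that $G$ has been revealed on $V_{k-1}$, and $G^T$ on $GV_{k-1}=\mathrm{span}(q_0,\dots,q_{k-1})$. Suppose also that the block of $G$ between the two orthogonal complements still has independent $\mathcal N(0,1/n)$ entries. This holds for $k=0$ with $V_{-1}=\{0\}$.

The vectors $G^Tq_i$, $i<k$, determine $X^Tr_{k-1}$, and hence $t_k$ and $d_k$. The unrevealed block maps $d_k$ to a Gaussian vector $\chi_kq_k$ in dimension $n-k$. Its restriction to $V_k^\perp$ is independent of this vector. The transpose of that restriction maps $q_k$ to a Gaussian vector $\xi_k\in V_k^\perp$, and the block that remains is again independent. Adding an independent Gaussian component in $V_k$ to $\sqrt n\,\xi_k$ defines $g_k$. ∎

W.h.p. we have $\|G\|\le C$ and, for all $k$,
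$$|\chi_k^2-(1-k/n)|+\big|\|\xi_k\|^2-(\delta-k/n)\big|\le C\sqrt{\log n/n}. \tag{5}$$

From now on we identify a sequence $f=(f_0,\dots,f_K)$ with the vector $\sum_if_iq_i\in\mathbb R^n$. We call $f$ *predictable* if each $f_k$ is a function of $\chi_0,\dots,\chi_K$ and $g_0,\dots,g_{k-1}$.

For $k\ge1$, the vector $\eta_k-\eta_{k-1}$ lies in $GV_k$. It is orthogonal to $y$ and to the columns in $S_{k-1}$, so it equals $s_kq_k$ for a scalar $s_k$. Thus $\eta_k=s_{\le k}$. From $X_{t_k}^T\eta_k=0$ and (4),
$$s_0=\frac1{\chi_0},\qquad s_k=-\frac{X_{t_k}^T\eta_{k-1}}{\chi_k\,d_{k,t_k}}. \tag{6}$$
In particular $s$ is predictable, and almost surely no $s_k$ vanishes. Put $v_k=\sum_{i\le k}s_i^2=1/\|r_k\|^2$ and $v_{-1}=0$.

Define $L_{ik}=\chi_i\,d_i^TG^Tq_k$. By (4), $L=D+L^-$, where $D=\mathrm{diag}(\chi_i^2)$ and $L^-$ is strictly lower triangular with entries $\chi_i\,d_i^Tg_k/\sqrt n$. The definition of $\omega$ says that $G^T\omega-\tilde\beta\perp V_K$, which is equivalent to
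$$L\omega=y. \tag{7}$$
Forward substitution shows that $\omega$ is predictable.

**Lemma 2.** *W.h.p., every interval $I$ of indices satisfies $\|L^-_{I,I}\|\le C(|I|/n)^{1/3}$. Moreover,*
$$\|L\|+\|L^{-1}\|+\|\omega\|\le C,\qquad 1/2\le v_0\le v_K\le \bar v,$$
*where $\bar v$ depends only on $\gamma$.*

*Proof.* Let $I$ start at $i_0$ and have length $\ell$. The vectors $d_i$, $i\in I$, lie in the span of at most $\ell$ coordinate vectors and of the vector obtained from $\tilde\beta$ by zeroing the coordinates selected before step $i_0$. This last vector is independent of $(g_k)_{k\in I}$.

Apply F1) with $x^2=8\ell\log(ep/\ell)$ to each of the at most $(ep/\ell)^\ell$ choices of coordinates. With probability at least $1-(ep)^{-3}$,
$$\big\|(d_i^Tg_k/\sqrt n)_{i,k\in I}\big\|\le C\sqrt{(\ell/n)\log(ep/\ell)}\le C(\ell/n)^{1/3}.$$
Hence this holds w.h.p. for all intervals.

Split $I$ into halves. The norm of $L^-_{I,I}$ is at most the larger of the corresponding norms for the halves, plus the norm of the rectangle between them. The rectangle has norm at most $C(\ell/n)^{1/3}$. Iterating gives a geometric series and proves the first claim.

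Now cut the indices into a bounded number of intervals on which $\|L^-_{I,I}\|\le1/4$. Since $\chi_i^2\ge0.49$, each diagonal block of $L$ has symmetric part at least $1/5$, and so has an inverse of norm at most $5$. Block forward substitution gives $\|L^{-1}\|\le C$, and (7) gives $\|\omega\|\le C$.

Finally, the matrix of $G$ from the basis $(d_i)$ to the basis $(q_i)$ is $L^TD^{-1/2}$. Hence $\|Gh\|\ge c\|h\|$ on $V_K$. Taking $h=(\nu,\beta-\hat\beta_K)$ gives $\|r_K\|\ge c\nu$. ∎

The predictable sequences used below have norm at most $C$ w.h.p. When applying a martingale inequality, we set such a sequence to zero from the first index at which this bound, or the bound $v_k\le\bar v$, would fail. This preserves predictability and changes nothing w.h.p.

### C. The symmetric part of $L$

Let $A=GG^T+(1-\delta)I_n=H+ww^T/\nu^2$.

**Lemma 3.** *Fix a list of at most $n$ predictable sequences of norm at most $C$. W.h.p., all $f,f'$ in the list satisfy*
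$$|f^TAf'-f^T(L+L^T)f'|\le C\log n/\sqrt n .$$

*Proof.* Put $x_i=G^Tf_{\le i}$ and $x_i'=G^Tf'_{\le i}$. Then $(Lf)_i=\chi_id_i^Tx_{i-1}+\chi_i^2f_i$. By (4),
$$x_i^Tx_i'-x_{i-1}^Tx_{i-1}'=f_i(Lf')_i+f_i'(Lf)_i+f_if_i'(\|\xi_i\|^2-\chi_i^2)+\xi_i^T(f_ix'_{i-1}+f_i'x_{i-1}).$$
Sum over $i$. The left side gives $f^TGG^Tf'$. By (5), the third term gives $(\delta-1)f^Tf'$ up to the permitted error. The last terms are conditionally centered Gaussian, and their conditional variances sum to at most $C/n$ when $\|G\|\le C$. The exponential martingale inequality and a union bound finish the proof. ∎

### D. Correlations as stopped Brownian motions

Since $s$ is predictable, we can interpolate by independent Brownian bridges to obtain a standard Brownian motion $(B_0,\dots,B_p)$ with
$$B_j(v_k)-B_j(v_{k-1})=s_kg_{k,j}.$$
Its filtration contains all the $\chi_i$ at time zero, and the $v_k$ are stopping times. For a scalar path $B$ and any sequence $f$, define
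$$W^f(B)=\sum_i\frac{f_i}{s_i}\big(B(v_i)-B(v_{i-1})\big).$$
By (4), if $f$ vanishes after index $k$, then
$$G^Tf-n^{-1/2}\big(W^f(B_j)\big)_{j=0}^p\in V_k. \tag{8}$$

Take $f=\eta_k$, and put $\theta_j=\sqrt n\,\beta_j$. Outside the coordinates $S_k$, every vector in $V_k$ agrees with a multiple of $\tilde\beta$. So there is a scalar $c_k$ such that
$$\sqrt n\,X_j^T\eta_k=\theta_jc_k+B_j(v_k)\quad(j\notin S_k),\qquad \rho_k=1-\nu^2c_k-\frac{\nu B_0(v_k)}{\sqrt n}. \tag{9}$$
W.h.p. all the $|B_j|$ are at most $C\sqrt{\log n}$ on $[0,\bar v]$. Since $|\rho_k|\le C$, it follows that $|c_k|\le C$. Also $c_0=1-\tilde\beta^Tg_0/(\chi_0\sqrt n)=1+O(\log n/\sqrt n)$ w.h.p.

Let $\lambda_i=\sqrt n\,\|X^T\eta_i\|_\infty$, and define
$$\Gamma_k(\theta,B)=\max_{i<k}\big(|\theta c_i+B(v_i)|-\lambda_i\big),\qquad Y_k(\theta,B)=\big(\theta c_k+B(v_k)\big)\mathbf 1\{\Gamma_k<0\},$$
with $\Gamma_0=-\infty$. Ties have probability zero, so $j\notin S_k$ exactly when $\Gamma_k(\theta_j,B_j)<0$. Therefore
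$$\sqrt n\,X_j^T\eta_k=Y_k(\theta_j,B_j)\qquad\text{for all }j\in[p]. \tag{10}$$

Let $B^\circ$ be a new, independent Brownian motion. For any fixed $\theta$ and fixed triples $(v_i,c_i,\lambda_i)$ with $v_i\ge1/4$,
$$\mathbb P(|\Gamma_k(\theta,B^\circ)|\le x)\le Cx. \tag{11}$$
Indeed, given the increments after time $1/4$, $\Gamma_k$ has the form $\max(z+A_1,-z+A_2)$, where $z=B^\circ(1/4)$ has a bounded density.

The functions $Y_k$ and $W^f$ depend on the data. The next lemma shows that they cannot overfit the paths $B_j$. Put
$$\Lambda=n^{1/200},\qquad \varepsilon=\Lambda^{-1}\log n,\qquad \mathcal S=\{j\in[p]:|\theta_j|\le\Lambda\}.$$
Since $\sum_j\theta_j^2\le n$, at most $n/\Lambda^2$ indices of $[p]$ lie outside $\mathcal S$. Define
$$\hat{\mathbb E}\Phi=\frac1n\sum_{j\in\mathcal S}\Phi(\theta_j,B_j),\qquad \mathbb E^\circ\Phi=\frac1n\sum_{j\in\mathcal S}\mathbb E_{B^\circ}\Phi(\theta_j,B^\circ).$$
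In the second expression the function $\Phi$ is held fixed.

**Lemma 4.** *Fix a list as in Lemma 3. W.h.p., for all $k,k'\le K$ and all $f$ in the list,*
$$|\hat{\mathbb E}\Phi-\mathbb E^\circ\Phi|\le C\varepsilon\qquad\text{for }\ \Phi\in\big\{\mathbf 1\{\Gamma_k<0\},\ \theta Y_k,\ Y_kY_{k'},\ Y_kW^f\big\}.$$
*Moreover, $|W^f(B_j)|\le C\sqrt{\log n}$ for $0\le j\le p$.*

*Proof.* We have $W^f(B_j)=\int\phi\,dB_j$, where $\phi=f_i/s_i$ on $(v_{i-1},v_i]$. The process $\phi$ is predictable and $\int\phi^2=\|f\|^2\le C$. This gives the last assertion.

*Reduction to a finite family.* Call a path regular if it is bounded by $\Lambda$ on $[0,\bar v]$ and oscillates by at most $\Lambda^{-5}$ on subintervals of length $\Lambda^{-15}$. A Brownian path is irregular with probability at most $e^{-c\Lambda^2}$. So w.h.p. all $B_j$ are regular, and irregular paths contribute negligibly to $\mathbb E^\circ$.

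Replace $\lambda_i$ by $\min(\lambda_i,\Lambda^2)$. This does not affect $\mathbf 1\{\Gamma_k<0\}$ for regular paths and $|\theta|\le\Lambda$. Round $v_i$ down to a multiple of $\Lambda^{-15}$, and round $c_i$ and $\lambda_i$ to multiples of $\Lambda^{-5}$. Let $\bar\Gamma_k$ and $\bar Y_k$ be the resulting functions, with $\bar Y_k$ clipped at $\pm C\Lambda$. On regular paths,
$$|Y_k-\bar Y_k|\le C\Lambda^{-4}+C\Lambda\,\mathbf 1\{|\bar\Gamma_k|\le C\Lambda^{-4}\}.$$
The indicator on the right also bounds $|\mathbf 1\{\Gamma_k<0\}-\mathbf 1\{\bar\Gamma_k<0\}|$.

There are at most $C\Lambda^{27}$ rounded triples, and $\bar\Gamma_k$ depends only on the set of triples that occur. Hence $(\bar\Gamma_k,\bar Y_k)$ belongs to a deterministic family of size at most $\exp(C\Lambda^{27})$. By Hoeffding's inequality and a union bound, $|\hat{\mathbb E}\Phi-\mathbb E^\circ\Phi|\le\Lambda^{-4}$ for all the indicators formed from $\bar\Gamma_k$ above, for $\theta\bar Y_k$, and for $\bar Y_k\bar Y_{k'}$.

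Together with (11), this shows that $Y_k-\bar Y_k$ has $L^2$ norm at most $C/\Lambda$ under both $\hat{\mathbb E}$ and $\mathbb E^\circ$. Under both, $\theta$, $Y_k$ and $W^f$ have $L^2$ norm at most $C\sqrt{\log n}$. Cauchy–Schwarz now proves the first three cases, and reduces the fourth to $\bar Y_kW^f$.

*The product with $W^f$.* Fix a member $\bar Y$ of the family, and put $\Psi_j=\bar Y(\theta_j,B_j)/(C\Lambda)\in[-1,1]$. Let
$$\mu_j(v)=\mathbb E\Psi_j+\int_0^v\zeta_j\,dB_j$$
be the martingale with terminal value $\Psi_j$. Each $\zeta_j$ depends only on $B_j$, so these processes are independent. By the Itô isometry, the counterpart of $\Psi_jW^f(B_j)$ under $\mathbb E_{B^\circ}$ is $\int\phi\,\mathbb E\zeta_j\,dv$. Writing $W_j(v)=\int_0^v\phi\,dB_j$, the product rule gives
$$\sum_{j\in\mathcal S}\Big(\Psi_jW^f(B_j)-\int\phi\,\mathbb E\zeta_j\,dv\Big)=\int\phi\sum_{j\in\mathcal S}(\zeta_j-\mathbb E\zeta_j)\,dv+\sum_{j\in\mathcal S}\int(\mu_j\phi+W_j\zeta_j)\,dB_j .$$

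By F2), both $(\int\zeta_j^2)^{1/2}$ and $\sup|W_j|$ have $L^{2\kappa}$ norm at most $C\kappa$. Cauchy–Schwarz in $v$ and the Hilbert space inequality in F2) bound the first term on the right by $C\kappa^2\sqrt n$ in $L^\kappa$. The martingale inequality in F2) bounds the second by $C\kappa^3\sqrt n$.

Take $\kappa=\Lambda^{28}$. By Markov's inequality, the left side exceeds $C\kappa^3\sqrt n$ in absolute value with probability at most $e^{-\kappa}$. This permits a union bound over the family and the list. The resulting deviation for $\bar YW^f$ is at most $C\Lambda^{85}/\sqrt n\le C\varepsilon$. ∎

One consequence is that every OMP step makes progress. For $i<K$,
$$\delta/2-\Lambda^{-2}\le\hat{\mathbb E}\mathbf 1\{\Gamma_K<0\}\le\mathbb E^\circ\mathbf 1\{\Gamma_K<0\}+C\varepsilon\le C\lambda_i+C\varepsilon .$$
So $\lambda_i\ge c$, and (6) gives
$$s_k^2\ge\lambda_{k-1}^2/(n\chi_k^2)\ge c/n\qquad(1\le k\le K). \tag{12}$$

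### E. Estimating the noise in the residual

**Lemma 5.** *W.h.p., $|\hat\nu^2-\nu^2|\le C\log n/\sqrt n$ and $\max_k|\hat\rho_k-\rho_k|\le C\varepsilon$.*

*Proof.* The vectors $G^T\eta_k$ and $e_0/\nu$ both have inner product one with $\tilde\beta$, and both vanish on $S_k$. Hence $d_i^TG^T\eta_k=d_{i,0}/\nu$ for $i\le k$. Using (4),
$$\eta_k^TL\eta_k=\frac1\nu\sum_{i\le k}s_i\chi_id_{i,0}=\frac{1-\rho_k}{\nu^2}-\frac1\nu\sum_{i\le k}s_i\xi_{i,0}.$$
The last sum is a martingale with conditionally Gaussian increments and total conditional variance at most $C/n$. Also $\eta_k^TA\eta_k=\eta_k^TH\eta_k+(1-\rho_k)^2/\nu^2$. Lemma 3 therefore gives, uniformly in $k$,
$$\nu^2\eta_k^TH\eta_k=1-\rho_k^2+O(\log n/\sqrt n). \tag{13}$$
At $k=0$ we have $\|y\|^2=1$ and $\rho_0=1-\nu^2$ up to the same error. Then (13) gives $y^THy=2-\nu^2+O(\log n/\sqrt n)$, which proves the first claim. It follows that $\big|\hat\rho_k-|\rho_k|\big|\le C\varepsilon$.

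It remains to show that the positive root is the correct one, that is, $\rho_k\ge-C\varepsilon$ for all $k$. By (9), it suffices to treat an index $k$ at which $c_k$ is largest. Then $c_k\ge c_0>0$. By (10),
$$\rho_k=\frac1n\sum_{j\in[p]}\theta_jY_k(\theta_j,B_j).$$
Each summand is at least $-|\theta_jB_j(v_k)|$, and $\sum_{j\notin\mathcal S}|\theta_j|\le n/\Lambda$. So Lemma 4 gives $\rho_k\ge\mathbb E^\circ[\theta Y_k]-C\varepsilon$.

We claim that $\mathbb E_{B^\circ}Y_k(\theta,B^\circ)\ge0$ for $\theta>0$. Consider the Gaussian walk $\theta c_k+B^\circ(v_i)$, $0\le i\le k$, whose initial mean is positive. The event $\Gamma_k<0$ requires it to lie, at each step $i<k$, in the interval of radius $\lambda_i$ centered at $\theta(c_k-c_i)\ge0$.

Let $F$ be the subprobability density of its final position on this event. Let $F^\circ$ be the corresponding density when the initial mean and all the centers are zero. The initial densities are ordered by $\succeq$, and so are the indicators of corresponding intervals. By F3), $F\succeq F^\circ$. Since $F^\circ$ is even, the claim follows. Negative $\theta$ is handled by symmetry, so $\mathbb E^\circ[\theta Y_k]\ge0$. ∎

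### F. The checkpoints are sufficient

Call $\{0\}$ block $0$, and call $(m_{l-1},m_l]$ block $l$. Then $\Delta_l$ is the restriction of $s$ to block $l$, so the columns of $U$ are orthonormal. The definition of the checkpoints, Lemma 2 and (12) give
$$b\le CM,\qquad \|\Delta_l\|^2\ge\frac1{2M},\qquad m_l-m_{l-1}\le\frac{Cn}M. \tag{14}$$
If $i'$ denotes the last checkpoint not exceeding $i$, then
$$v_i-v_{i'}\le \bar v/M. \tag{15}$$

The block containing an index is known before that step. So the restrictions of $s$ to blocks, and of $\omega$ to initial unions of blocks, are predictable. We apply Lemmas 3 and 4 to these $O(M)$ sequences. For this purpose an unfinished final block is included, and later blocks are empty.

Put $\bar L=U^TLU$, which is lower triangular, and $\varphi=\omega-UU^T\omega$. The vector $\varphi$ need not be small. The next lemma shows that it nevertheless has little effect on the compressed system.

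**Lemma 6.** *W.h.p., $\|\bar L^{-1}\|\le C$ and $\|U^TL\varphi\|\le CM^{-1/30}$.*

*Proof.* For $N\le cM$, (14) allows us to group consecutive blocks into at most $N+2$ *windows*, each of length at most $n/N$. First take $N$ to be a large constant. By Lemma 2, the diagonal part of $\bar L$ belonging to each window has symmetric part at least $1/5$. Forward substitution proves the first claim.

Now take $N=\lceil M^{1/10}\rceil$. Split $L$ into $D$, the entries of $L^-$ within windows, and the entries between different windows. Indices after $m_b$ play no role, by triangularity.

The entries of $D$ vary by at most $C/M$ within a block, and $U^T\varphi=0$. Hence $\|U^TD\varphi\|\le C/M$. By Lemma 2, the entries within windows contribute at most $CN^{-1/3}$.

For the remaining entries, fix a window that starts just after a checkpoint $m$, and put $\psi=\varphi_{\le m}$. Let $u=\sum_l\alpha_lu_l$ be any unit vector formed from the blocks of this window. We will show
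$$|u^TL\psi|\le CM^{-1/12}. \tag{16}$$
Summing squares over the windows then gives
$$\|U^TL\varphi\|\le C\big(M^{-1}+N^{-1/3}+N^{1/2}M^{-1/12}\big)\le CM^{-1/30}.$$

*Passing to an independent Brownian motion.* By (14), $u$ and $\psi$ are combinations of the listed predictable sequences, with coefficients of total absolute value at most $CM$. Also $u^T\psi=0$ and $\psi^TLu=0$. Lemma 3 gives
$$u^TL\psi=(G^Tu)^TG^T\psi+O(M^2\varepsilon).$$
By (4), $G^Tu\perp V_m$. Hence (8) allows us to replace $G^T\psi$ by $n^{-1/2}(W^\psi(B_j))_j$. By (10), for $j\in[p]$,
$$\sqrt n\,(G^Tu)_j=Z(\theta_j,B_j),\qquad Z=\sum_l\alpha_l\frac{Y_{m_l}-Y_{m_{l-1}}}{\|\Delta_l\|}.$$
There are at most $1+n/\Lambda^2$ coordinates outside $\mathcal S$, counting coordinate $0$. By Cauchy–Schwarz they contribute $O(M\varepsilon)$. Lemma 4 now yields, uniformly in $u$,
$$u^TL\psi=\mathbb E^\circ[ZW^\psi]+O(M^2\varepsilon),\qquad \mathbb E^\circ Z^2\le\|G\|^2+CM^2\varepsilon\le C. \tag{17}$$
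Since $M\le n^{1/500}$, we have $M^2\varepsilon\le CM^{-1/12}$.

*Conditioning on the checkpoints.* Hold the data and $\theta$ fixed. Let $\mathcal F$ be generated by the values $B^\circ(v_{m_l})$ with $m_l\le m$, and by the path of $B^\circ$ from time $v_m$ onward. The centered Gaussian variable $W^\psi(B^\circ)$ has variance $\|\psi\|^2\le C$. Its covariance with $B^\circ(v_{m_l})$ is $\psi^T\eta_{m_l}=0$, and it involves no increments after $v_m$. Hence it is independent of $\mathcal F$.

On the other hand, every $Y_k$ appearing in $Z$ has $k\ge m$. So $Z=\mathbf 1\{\Gamma_m<0\}\,Z'$, where $Z'$ is $\mathcal F$ measurable. Put $\pi=\mathbb P(\Gamma_m<0\mid\mathcal F)$ and $\pi_*=\min(\pi,1-\pi)$. Hölder's inequality, applied to this event or to its complement, gives
$$\big|\mathbb E[\mathbf 1\{\Gamma_m<0\}W^\psi\mid\mathcal F]\big|\le C\pi_*^{3/4}\le C\pi^{1/2}\pi_*^{1/4}.$$
Since $\mathbb E^\circ[\pi Z'^2]=\mathbb E^\circ Z^2$, two applications of Cauchy–Schwarz give
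$$|\mathbb E^\circ[ZW^\psi]|\le C(\mathbb E^\circ\pi_*)^{1/4}. \tag{18}$$

Finally, obtain $\Gamma'$ from $\Gamma_m$ by replacing each $B^\circ(v_i)$ with $B^\circ(v_{i'})$. Then $\Gamma'$ is $\mathcal F$ measurable. By (15), $|\Gamma_m-\Gamma'|\le M^{-1/3}$ except with probability $CMe^{-cM^{1/3}}$. Using (11),
$$\mathbb E_{B^\circ}\pi_*\le\mathbb P\big(\mathbf 1\{\Gamma_m<0\}\ne\mathbf 1\{\Gamma'<0\}\big)\le CM^{-1/3}.$$
This bound is uniform in $\theta$. With (17) and (18), it proves (16). ∎

### G. Completion of the proof of Theorem 1

The vector $a=U^Tw/\nu$ has entries $(\rho_{m_{l-1}}-\rho_{m_l})/(\nu\|\Delta_l\|)$, where $\rho_{m_{-1}}=1$, and $\|a\|\le C$. Lemma 5 and (14) give $|\hat a_l-a_l|\le C\sqrt M\,\varepsilon$.

By Lemma 3, the matrix $U^THU+aa^T=U^TAU$ differs entrywise from $\bar L+\bar L^T$ by at most $CM\log n/\sqrt n$. Both $T$ and $\bar L$ are lower triangular of size at most $CM$. Therefore $\|T-\bar L\|\le CM^2\varepsilon$, and Lemma 6 gives $\|T^{-1}\|\le C$.

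From (7), $\bar LU^T\omega=U^Ty-U^TL\varphi$. Comparing this with $TU^T\hat\omega=U^Ty$ and using Lemma 6,
$$\|\hat\omega-UU^T\omega\|\le CM^{-1/30}.$$
For any $k$, the vector $\eta_{k'}$ at the preceding checkpoint lies in the range of $U$. By (15), $\|\eta_k-\eta_{k'}\|\le CM^{-1/2}$. Since $r_k=\eta_k/v_k$, we obtain
$$\max_{k\le K}|(\hat\omega-\omega)^Tr_k|\le CM^{-1/30}. \tag{19}$$
Together with (1), (5) and Lemma 5, this proves the bound on $|\hat R_k-R_k|$. The oracle inequality follows because $\hat k$ minimizes $\hat R_k$.

For the expectation, apply F1) to the at most $2^p$ submatrices of $X$ with $K$ columns. The smallest of their singular values is below $x$ with probability at most $(Cx)^{n/2}$. Hence $\mathbb E\max_kR_k^2\le C$. By Cauchy–Schwarz, the exceptional event contributes at most $C/\sqrt n$ to $\mathbb ER_{\hat k}$. ∎

*Remark 2.* The ratio $R_{\hat k}/\min_kR_k$ tends to one whenever the oracle error is of larger order than $M^{-1/30}n\sigma^2$. For comparison, least squares on the true support already has MSE of order $n\sigma^2$ when $k_0$ is a fixed fraction of $n$.

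*Remark 3.* The guarantees for the minimum residual ratio rule in [1], [3] deteriorate as the ratio of the largest to the smallest nonzero coefficient grows. The constants in Theorem 1 do not depend on this ratio.

## V. PREDICTION ERROR AND AVERAGED ITERATES

The same run of OMP answers two further questions. The first is how well each iterate denoises $y$. The second is how best to average the iterates, which includes shrinking them toward $\hat\beta_0=0$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold w.h.p.*

*a) For every $k\le K$,*
$$\Big|\,\|X(\hat\beta_k-\beta)\|^2-\hat\nu^2-(2\hat\rho_k-1)\|r_k\|^2\Big|\le C\,n^{-1/200}(\log n)\,n\sigma^2 .$$

*b) Let $\mathcal C$ be the convex hull of $\hat\beta_0,\dots,\hat\beta_K$, and let $\check\beta$ be the point of $\mathcal C$ nearest to $X^T\hat\omega$. Then*
$$\|\check\beta-\beta\|^2\le\min_{x\in\mathcal C}\|x-\beta\|^2+CM^{-1/30}\,n\sigma^2 .$$

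*Proof.* For a), note that
$$\|X(\hat\beta_k-\beta)\|^2=\|w-r_k\|^2=\|w\|^2+(2\rho_k-1)\|r_k\|^2.$$
Now apply Lemma 5 and the concentration of $\|w\|^2$.

For b), identity (1) remains valid with $\hat\beta_k$ replaced by any $x\in\mathcal C$ and $r_k$ by $y-Xx$. The bound (19) extends to these residuals by convexity. So, uniformly on $\mathcal C$, the function $\|x-\beta\|^2$ is within $CM^{-1/30}n\sigma^2$ of $\|x-X^T\hat\omega\|^2$ plus a term not depending on $x$. ∎

Part a) is a version of Mallows' $C_p$ that remains valid after greedy selection.

*Remark 4.* Away from ties, the derivative of $X\hat\beta_k$ with respect to $y$ has trace $k$. Inserting this in the formula of [10] gives the generalized cross validation estimate $\|r_k\|^2/(1-k/n)^2-\nu^2$ of $R_k$. This estimate is inconsistent even when $\nu$ is known.

To see this, take $\beta=0$ and $\nu=1$. For some constant $\alpha\in(0,1/4)$ with $\alpha n\le K$, w.h.p. more than $\alpha n$ of the paths $B_1,\dots,B_p$ stay above $3$ on $[1/2,\bar v]$. Then $\lambda_i>3$ for $i<\alpha n$. At $k=\lfloor\alpha n\rfloor$, (12) gives $\|r_k\|^2\le1/(1+8\alpha)$ for large $n$. Since $(1+8\alpha)(1-\alpha)^2\ge1+2\alpha$, the estimate is below a negative constant, whereas $R_k\ge0$.

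## VI. CONCLUSION AND FUTURE RESEARCH

For Gaussian matrices with proportional dimensions and bounded SNR, the residuals of OMP reveal the error of every iterate. Knowledge of the sparsity, the noise variance or even the signal itself therefore gives no first order advantage in deciding when to stop.

The exponents were not optimized and do not give useful numerical bounds at moderate $n$. No simulations are reported. The proof uses independent Gaussian entries, so it does not cover correlated designs, columns rescaled to exactly unit norm, or orthogonal least squares. These cases, and the corresponding question for the greedy outlier removal algorithm considered in [1], remain open.
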